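# Deep ReLU Networks Trained by SGD Are Linear Splines Plus a Frozen Random Walk: Exact Risk at Explicit Width

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper *A Mechanism of Implicit Regularization in Deep Learning* [MIR] argues that wide deep ReLU networks are nearly affine between training points. It derives a risk bound $O(n^{-2})$ for $C^1$ targets on an interval, at an unspecified polynomial width. We determine the risk of the same network and algorithm to leading order. The last SGD iterate equals the linear spline through the data, plus a random term left over from initialization, plus a smaller remainder. At width $n^4\,\mathrm{polylog}(n)$, the risk is $o(n^{-2})$ for every target in the Sobolev space $H^1$, and it attains the optimal worst-case constant over Lipschitz targets. At larger explicit widths, $n^3$ times the risk of any $H^2$ target converges to a constant depending only on the depth. Subtracting the initial output gives an exact $n^{-4}$ law. The main tool is a perturbation bound for the Jacobian of a deep network that improves on the usual $m^{-1/6}$ estimate.

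## 1 Introduction

An over-parameterized network can fit its training data in many ways, so its test error is decided by what training leaves between the data points. [MIR] observed that the slope of a ReLU network jumps at each breakpoint, and that these jumps form a random walk. Their main theorem concerns a $C^1$ target observed without noise at $n$ uniform points of an interval. It states that, with probability about $1-\delta$, the risk after stochastic gradient descent (SGD) is $O(n^{-2}\delta^{-2})$. This leaves three questions.

**Question 1.** *By what function does the trained network differ from the linear spline?*

**Question 2.** *What is the true rate of the risk, and what is its constant?*

**Question 3.** *How wide must the network be?*

We show that training leaves the deviation from linearity almost unchanged. Between neighbouring data points, this deviation is the integral of the initial random walk, pinned to zero at both ends. The risk can therefore be computed from the initialization and the sample spacings.

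**Difference from earlier NTK analyses.** Unlike [MIR], we use the neural tangent kernel (NTK) of Jacot et al. (2018). Two points differ from the usual treatment.

- At a single input, the standard bound on the change of the Jacobian of a width-$m$ network is $m^{-1/6}$. Accuracy $1/n$ then needs $m\ge n^6$. Different inputs switch mostly different neurons, and we use this to obtain $m^{-1/6}n^{-1/3}$ in operator norm.
- We never use the least eigenvalue of the Gram matrix. The width is thus independent of the minimum separation of the data.

**Our contributions.** With $L$ trained layers and $c$ outputs, Theorem 4 gives the following. Widths are stated up to logarithms.

| Target | Width | Risk of the last iterate |
|---|---|---|
| any fixed $f^*\in H^1\supset C^1$ | $n^4$ | $o(n^{-2})$ |
| worst case with 1-Lipschitz coordinates | $n^4$ | $\sim c/(4n^2)$, which is optimal |
| any fixed $f^*\in H^2$ | $n^{10}$ | $\sim\frac{4\sqrt2}{15}\pi^2(L+1)\,n^{-3}$ |
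| $f^*\in C^2$, initial output subtracted | $n^{16}$ | $(C(f^*)+o(1))\,n^{-4}$, with $C(f^*)$ identified |

The factor $\delta^{-2}$ also improves to $\log^2(e/\delta)$. On Question 3 we fall short of a complete answer. Networks that stay as close to initialization as ours need width about $n^3$ to reach the rate $n^{-2}$ on the $H^1$ ball (Proposition 5), and we do not close the gap between 3 and 4. No theorem of [MIR] is used in our proofs.

## 2 Preliminaries and Notation

**Notation.** The integers $L,c\ge1$ are fixed, and constants $C$ depend only on them. Put
$$\lambda=\log m,\qquad R=\lambda^2,\qquad \gamma=m^{-1/6}n^{-1/3}.$$
We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $|X|\le C\lambda^CY$. "With high probability" (w.h.p.) means with probability $1-e^{-\Omega(\lambda^2)}$, and $m$ exceeds a constant throughout. The norm $\|\cdot\|$ is Euclidean for vectors and parameter tuples, and is the operator norm for linear maps. The norms of $L^2[0,1]$ and $L^2(\mu)$ are $\|\cdot\|_2$ and $\|\cdot\|_\mu$. The projection onto a set $S$ of coordinates is $1_S$.

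**Network structure.** Following [MIR, Appendix A.2], we map the interval onto a half circle and append a bias coordinate. We use the constant-speed map $x(s)=(\cos\pi s,\sin\pi s,1)/\sqrt2$, $s\in[0,1]$. The entries of $A\in\mathbb R^{m\times3}$ and $W^1,\dots,W^L\in\mathbb R^{m\times m}$ are $\mathcal N(0,2/m)$, those of $B\in\mathbb R^{c\times m}$ are $\mathcal N(0,2/c)$, and all are independent. With $\phi$ the ReLU and $\theta=(\theta^1,\dots,\theta^L)$, let
$$z^0_\theta=\sqrt m\,Ax,\qquad z^l_\theta=\Big(W^l+\frac{\theta^l}{\sqrt m}\Big)\phi(z_\theta^{l-1}),\qquad a^l_\theta=\frac{\phi(z^l_\theta)}{\sqrt m},\qquad f_\theta=Ba^L_\theta .$$
This is the network of [MIR], with weight displacement $\theta/\sqrt m$. Let $D^l_\theta(s)=\operatorname{diag}(\mathbf 1\{z^l_\theta(s)\ge0\})$, and let $\Phi_\theta(s)$ be the Jacobian $\partial f_\theta(s)/\partial\theta$ computed by backpropagation. An omitted subscript $\theta$ means $\theta=0$.

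**Dataset and loss function.** The inputs are $0=s_1<\dots<s_n=1$, with gaps $h_i=s_{i+1}-s_i$ and empirical measure $\mu$. The labels are $f^*(s_i)$, where $f^*:[0,1]\to\mathbb R^c$ satisfies $\|f^*\|_{H^1}\le\lambda$. The design is *regular* if all $h_i\le\lambda^2/n$ and each interval of length $1/n$ contains at most $\lambda^2$ inputs.

The predictor is $F_\theta=f_\theta-(1-\sigma)f_0$ with $\sigma\in\{0,1\}$. The model of [MIR] is $\sigma=1$, while $\sigma=0$ subtracts the initial output. The training loss is $\frac12\|F_\theta-f^*\|_\mu^2$.

**Stochastic gradient descent with Gaussian initialization.** Start at $\theta_0=0$ and draw independent uniform mini-batches of any fixed size $b$. Let $r_t=F_{\theta_t}-f^*$. Let $\hat r_t$ equal $(n/b)r_t$ on the batch and $0$ at the other inputs. With the adjoint taken in $L^2(\mu)$, the update is
$$\theta_{t+1}=\theta_t-\eta\,\Phi_{\theta_t}^*\hat r_t,\qquad 0\le t<T .$$
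This is SGD on the hidden weights with learning rate $\eta/m$. Write $\tau=\eta T$. For $\alpha\in[1,2]$ and a sufficiently large constant $\kappa=\kappa(L,c)$, consider the condition
$$\eta\le\frac1{n\lambda^4},\qquad T\le m,\qquad\lambda^\kappa\le n,\qquad \tau\ge n^{2\alpha}\lambda^\kappa,\qquad m\ge n^{6\alpha-8}\tau^3\lambda^\kappa. \tag{C$_\alpha$}$$
For large $n$ it can be met with $m=n^{12\alpha-8}\mathrm{polylog}(n)$ and $T=n^{2\alpha+1}\mathrm{polylog}(n)$. It implies (C$_1$) and
$$m\ge n^4\lambda^{4\kappa},\qquad \gamma\sqrt\tau\le n^{1-\alpha}\lambda^{-\kappa/6}. \tag{1}$$
The constants hidden in $\lesssim$ do not depend on $\kappa$.

**Theorem 1 (Convergence of SGD).** *Assume (C$_1$) and a regular design. Then w.h.p., for all $t\le T$,*
$$\|\theta_t\|\le R,\qquad \|r_t\|_\mu\le R/\sqrt{\eta(t+1)} .$$

The proof is in Appendix A.3.

## 3 Random Walk Analysis

**Definition 3.1 (Spline and bridge).** For a continuous function $g$, let $Ig$ be its piecewise linear interpolant at $s_1,\dots,s_n$. Its *bridge* is $\Lambda g=g-Ig$.

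With $h=\max_i h_i$, we have the elementary bounds
$$\|Ig\|_2\le\sqrt{nh}\,\|g\|_\mu,\qquad \|\Lambda g\|_2\le h\|g'\|_2,\qquad \|\Lambda g\|_2\le h^2\|g''\|_2. \tag{2}$$
In the last bound, $g''$ is taken inside the gaps only.

**Theorem 2 (A priori estimate for implicit regularization).** *Assume (C$_1$) and a regular design. Then w.h.p., for all $t\le T$,*
$$\|\Lambda f_{\theta_t}-\Lambda f_0\|_2\lesssim n^{-2}+\gamma\sqrt\tau/n .$$

For comparison, under (C$_{3/2}$) the initial bridge has norm of order $n^{-3/2}$ (Lemma 7), and the right side is $o(n^{-3/2})$.

### 3.1 Intuition behind implicit regularization

Let $M\in[m,2m)$ be a power of two, and let $\mu'$ be the uniform probability on $\{j/M:0\le j<M\}$. Put $\bar\mu=\mu+\mu'$ and let $\mathbb G$ be its support. The grid captures the $L^2$ norm:
$$\big|\|g\|_2-\|g\|_{\mu'}\big|\le\|g'\|_2/m. \tag{3}$$
We regard $\Phi_\theta$ as an operator from the parameter space to $L^2(\bar\mu)$.

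**Lemma 3 (Linear approximation).** *There is a deterministic $k\in C^\infty[0,1]$ such that the reproducing kernel Hilbert space $\mathcal H$ of $k(|s-s'|)\,\mathrm{Id}_c$ is $H^1$, with an equivalent norm, and the following holds. Let $\iota:\mathcal H\to L^2(\bar\mu)$ be restriction. Suppose that the design is regular and $m\ge n^4$. Then w.h.p. there are a number $\Gamma\lesssim\gamma$ and a linear contraction $U$ from the parameter space to $\mathcal H$ such that, for all $\|\theta\|\le R$,*
$$\|\Phi_\theta-\Phi_0\|\le\Gamma,\qquad\|\Phi_\theta-\iota U\|\le\Gamma,\qquad\|\Phi_\theta U^*-\iota\|\le\Gamma. \tag{4}$$

The same bounds hold with $\mu$ in place of $\bar\mu$, since $\mu\le\bar\mu$. The chain rule is valid almost everywhere along a segment, so $f_\theta-f_0=\int_0^1\Phi_{p\theta}\theta\,dp$. Hence
$$\|f_\theta-f_0-\Phi_0\theta\|_{\bar\mu}\le\Gamma R,\qquad\|f_\theta-f_0-U\theta\|_{\bar\mu}\le\Gamma R. \tag{5}$$

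Appendix A.2 proves the lemma. The idea behind its first inequality has two steps.

**Step 1.** About $mu$ neurons have preactivation within $u$ of zero at a given input. Two inputs at distance $\rho>u$ share only about $mu^2/\rho$ of them. For $u\le1/n$, switching such neurons therefore changes the Jacobian by $\sqrt{u/n}$ in operator norm, although it can change by $\sqrt u$ at one input. A chaining argument carries this gain through the layers.

**Step 2.** At most $CR^2/u^2$ other neurons switch at that input, and they contribute $\tilde O(1/(u\sqrt m))$. The choice $u=(n/m)^{1/3}$ makes both contributions $\tilde O(\gamma)$.

Near-linearity then comes from the shape of the kernel. Let $\mathcal S\subset\mathcal H$ consist of the functions $\sum_i k(|\cdot-s_i|)v_i$ with $v_i\in\mathbb R^c$. Define, coordinate by coordinate,
$$Qg(s)=\big\langle g,\ k''(|\cdot-s|)\big\rangle_{\mathcal H}.$$
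The map $s\mapsto k''(|\cdot-s|)$ is continuous into $H^1$, so $Q:\mathcal H\to C[0,1]$ is bounded. By the reproducing property,
$$G''=QG\quad\text{inside every gap, for every }G\in\mathcal S. \tag{6}$$
A bounded element of $\mathcal S$ can thus bend sharply only at data points, however close together they lie.

### 3.2 Proof of Theorem 2

Let $G_t$ be the orthogonal projection of $U\theta_t$ onto $\mathcal S$, and let $\xi_t=U\theta_t-G_t$. By Theorem 1, $\|G_t\|_{\mathcal H}\le R$.

Take adjoints in $L^2(\mu)$. The range of $\iota^*$ is $\mathcal S$, so
$$\|\xi_t\|_{\mathcal H}\le\Big\|\eta\sum_{j<t}(U\Phi_{\theta_j}^*-\iota^*)\hat r_j\Big\|_{\mathcal H}.$$
Split $\hat r_j=r_j+(\hat r_j-r_j)$. By (4) and Theorem 1, the first parts contribute at most $\Gamma\eta\sum_j\|r_j\|_\mu\le2\Gamma R\sqrt\tau$.

For the second parts we use Pinelis (1994, Theorem 3.5): martingale differences in a Hilbert space with deterministic bounds $\|d_j\|\le b_j$ satisfy
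$$\mathbb P\Big(\max_t\Big\|\sum_{j<t}d_j\Big\|\ge\lambda\Big(\sum_jb_j^2\Big)^{1/2}\Big)\le2e^{-\lambda^2/2}. \tag{7}$$
Condition on the initialization, and stop the sum when a bound of Theorem 1 first fails. Since $\|\hat r_j-r_j\|_\mu\le n\|r_j\|_\mu$, we may take $b_j=\Gamma Rn\sqrt{\eta/(j+1)}$. These parts contribute $\tilde O(\gamma n)$, and $n\le\sqrt\tau$. Hence $\|\xi_t\|_{\mathcal H}\lesssim\gamma\sqrt\tau$, and (2) gives $\|\Lambda\xi_t\|_2\lesssim\gamma\sqrt\tau/n$.

Let $e=f_{\theta_t}-f_0-U\theta_t$. The operator norms of the weights give $\|e'\|_2\le C\sqrt m$ (Lemma 6(i)). By (2), (3) and (5), both $\|e\|_2$ and $\|Ie\|_2$ are $\tilde O(\gamma)$. Therefore
$$\|\Lambda(f_{\theta_t}-f_0-G_t)\|_2\lesssim\gamma\sqrt\tau/n. \tag{8}$$
Finally, (2) and (6) give $\|\Lambda G_t\|_2\lesssim n^{-2}$. ∎

## 4 Generalization

**Setting.** The $n-2$ interior inputs are now independent and uniform on $[0,1]$. As in [MIR], the two endpoints are appended to the sample. Such a design is regular w.h.p., by binomial tail bounds and a union bound. The risk is $\mathcal R=\frac12\|F_{\theta_T}-f^*\|_2^2$. All limits are in probability as $n\to\infty$.

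**A priori generalization bounds.**

**Theorem 4.**

**(a)** *Assume (C$_1$), and let $f^*\in H^1$ and $\delta\in(0,1)$. With probability at least $1-\delta-e^{-\Omega(\lambda^2)}$,*
$$\mathcal R\le\frac{C}{n^2}\Big(\|(f^*)'\|_2^2\log^2\frac e\delta+\frac1{\lambda^2}\Big).$$
*For each fixed $f^*\in H^1$, moreover, $n^2\mathcal R\to0$.*

**(b)** *Assume (C$_1$). Let each coordinate of $f^*$ be 1-Lipschitz and bounded by 1, and allow $f^*$ to depend on the design. Then $n^2\mathcal R\le c/4+o(1)$. No estimator has a smaller worst-case constant over these targets.*

**(c)** *Assume (C$_{3/2}$) and $\sigma=1$. For each fixed $f^*\in H^2$,*
$$n^3\mathcal R\to\frac{4\sqrt2}{15}\,\pi^2(L+1).$$

**(d)** *Assume (C$_2$) and $\sigma=0$. For each fixed $f^*\in C^2$,*
$$n^4\mathcal R\to\tfrac12\|(f^*)''-Qf^*\|_2^2 .$$

**Proof sketch of generalization.** We have the identity
$$F_{\theta_T}-f^*=Ir_T+\Lambda(f_{\theta_T}-f_0)+\sigma\Lambda f_0-\Lambda f^*.$$
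Theorem 1 and (2) give $\|Ir_T\|_2\lesssim\tau^{-1/2}$. Together with (8) and (1), this shows that under (C$_\alpha$), w.h.p.,
$$\big\|F_{\theta_T}-f^*-\Lambda(G_T+\sigma f_0-f^*)\big\|_2\le n^{-\alpha}/\lambda. \tag{9}$$
The bridge of the target governs (a) and (b). The initial bridge dominates in (c), and $\Lambda(G_T-f^*)$ remains in (d). Appendix A.4 evaluates these terms. It also shows that (a) and (b) hold without the appended endpoints.

**Proposition 5 (Width lower bound).** *For each large $m$ there is a target with $\|f^*\|_{H^1}\le1$ such that, w.h.p., every $\theta$ with $\|\theta\|\le R$ has $\|F_\theta-f^*\|_2^2\ge m^{-2/3}\lambda^{-C}$.*

## 5 Related Work

The closest description of a trained network is due to Lai et al. (2023). They show that a two-layer network with zero initial output, trained by gradient flow on equally spaced data, is close to the linear spline at sufficiently large width. Jin & Montúfar (2023) obtain cubic splines for two-layer networks in a different parametrization, with the dataset fixed as the width grows. Hanin (2021) treats minimum-norm shallow interpolants without training dynamics. Long et al. (2024) prove rates for noiseless kernel regression up to logarithms. We know of no earlier exact constants for finite-width deep networks in the present problem.

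[MIR] takes its width from Allen-Zhu et al. (2018). The sharper analysis of Zou & Gu (2019) needs width $n^8h_{\min}^{-4}$ for full-batch training, where $h_{\min}$ is the smallest gap. This is about $n^{16}$ for a uniform sample. Chen et al. (2021) have linearization error $m^{-1/6}$. Zhou et al. (2026) obtain optimal rates for deep ReLU networks with noisy labels. Their linearization bound for gradient descent requires $m\ge\tau^7$, which is $n^{14}$ at our training time. Welper (2023) proves Sobolev approximation rates for deep networks trained by gradient flow.

Zhang et al. (2019) identified the error caused by a nonzero initial output, and Chen et al. (2024) showed that it limits learning rates. Theorem 4(c) gives its exact size here. Spline errors of random processes, and the link between kernels with a corner and linear splines, are classical (Ritter, 2000; Seleznjev, 2000).

Several ingredients are borrowed. The attention to breakpoints comes from [MIR]. Sparse bounds on products of weight matrices come from Allen-Zhu et al. (2018), and Oymak & Soltanolkotabi (2019) bound shallow Jacobian perturbations in operator norm. Our kernel concentration follows Arora et al. (2019) and Buchanan et al. (2021). The Sobolev nature of the ReLU kernel is known (Bietti & Bach, 2021), as are last-iterate bounds for noiseless linear SGD (Varre et al., 2021). The dyadic decomposition is that of the Rademacher–Menshov inequality.

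## 6 Conclusion

In the model of [MIR], SGD produces the linear spline and leaves the initial bridge in place. The spline makes the network optimal for Lipschitz targets, constant included, at width $n^4\mathrm{polylog}(n)$. The bridge fixes the risk for smooth targets at an explicit multiple of $n^{-3}$. The optimal width remains open. We have not optimized the exponents 10 and 16, or the dependence of the width on depth.

## A Proofs

### A.1 The network at initialization

Define $\Psi:[0,\pi]\to[0,\pi/2]$ by
$$\cos\Psi(\vartheta)=\cos\vartheta+(\sin\vartheta-\vartheta\cos\vartheta)/\pi. \tag{10}$$
Then $1-\cos\Psi(\vartheta)$ is $\vartheta^2/2$ times a smooth positive function equal to 1 at 0. So $\Psi$ is smooth and $\Psi'(0)=1$.

For $\rho=|s-s'|$, the angle between $x(s)$ and $x(s')$ is $\vartheta_0(\rho)=2\arcsin(2^{-1/2}\sin(\pi\rho/2))$. Put $\vartheta_{l+1}=\Psi\circ\vartheta_l$. Each $\vartheta_l$ is smooth on $[0,1]$, is comparable to $\rho$, and has slope $\pi/\sqrt2$ at 0. Let
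$$k=\frac1c\sum_{l=1}^L\cos\vartheta_l\prod_{j=l}^L\Big(1-\frac{\vartheta_j}\pi\Big).$$
Set $a^{-1}=x$ and $q^L=B$. For $l'<l$ define
$$P^{l,l'}=W^lD^{l-1}W^{l-1}\cdots D^{l'+1}W^{l'+1},\qquad q^{l'}=BD^LP^{L,l'}.$$
These matrices depend on $s$. Finally, let $N^l_u(s)=\{j:|z^l_j(s)|\le u\}$.

**Lemma 6.** *Let $n\le m$. W.h.p. the following hold for all layers and all $s,s'\in\mathbb G$, with $\rho=|s-s'|$.*

*(i) $\|A\|,\|W^l\|\le3$, $\|B\|\le C\sqrt m$ and $\|f_0\|_{H^1}\le C\lambda$.*

*(ii) The entries of $q^l(s)$ are $O(\lambda)$, and $\|z^l(s)-z^l(s')\|_\infty\le C\lambda\rho$.*

*(iii) $\|1_SP^{l,l'}(s)1_{S'}\|\le C\lambda\sqrt{(|S|+|S'|)/m}$ for all sets $S,S'$.*

*(iv) Up to errors $\tilde O(m^{-1/2})$, $\langle a^l(s),a^l(s')\rangle=\cos\vartheta_{l+1}(\rho)$ and $\Phi_0(s)\Phi_0(s')^\top=k(\rho)\mathrm{Id}_c$.*

*(v) For all $u\ge m^{-1/3}$, $|N^l_u(s)\cap N^l_u(s')|\le Cmu^2/(u+\rho)$. In particular, $|N^l_u(s)|\le Cmu$.*

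*Proof.* By a union bound we may fix $s,s'$.

(i) The operator norm bounds are standard. They make every $a^l$ bounded and $C$-Lipschitz on $[0,1]$. Given the hidden weights, $f_0$ is then a Gaussian element of $H^1$ with second moment at most $C$, and Gaussian concentration applies.

(ii) The matrix $q^l(s)$ is $B$ times an independent matrix of bounded norm. Given the lower layers, each coordinate of $z^l(s)-z^l(s')$ is centered Gaussian with variance at most $C\rho^2$.

(iii) Let $p=|S|+|S'|$. Given the lower layers, the Gaussian matrix $1_SW^l$ multiplies a fixed matrix of bounded norm and rank at most $p$. The bound therefore fails with probability at most $e^{-\lambda^2p}$. There are at most $(2m)^p$ pairs of sets for each $p$.

(iv) Put $\epsilon=\lambda/\sqrt m$, and let $\hat\vartheta_l$ be the angle between $a^{l-1}(s)$ and $a^{l-1}(s')$. We show by induction that these vectors have length $1+O(\epsilon)$ and that $\hat\vartheta_l=\vartheta_l(\rho)+O(\epsilon)$.

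Given the lower layers, the expected Gram matrix of $a^l(s),a^l(s')$ is that of two vectors with the previous lengths and angle $\Psi(\hat\vartheta_l)$. The quantity $\|a^l(s)-a^l(s')\|^2$ is a sum of $m$ independent terms of subexponential norm $O(d^2/m)$, where $d=\|a^{l-1}(s)-a^{l-1}(s')\|$. Its mean is at least $d^2/2$, because $z=\phi(z)-\phi(-z)$ and the weights are symmetric. Bernstein's inequality puts it within a factor $1+O(\epsilon)$ of its mean, and likewise the two squared lengths. Vectors of length $1+O(\epsilon)$ at angle $\vartheta$ are at distance $2\sin(\vartheta/2)+O(\epsilon)$. Since $\Psi\le\pi/2$, this yields $\hat\vartheta_{l+1}=\Psi(\hat\vartheta_l)+O(\epsilon)$ and proves the first claim.

For the second claim, put $b^l=q^lD^l$ and $\Xi^l=b^l(s)b^l(s')^\top/m$. Then
$$\Phi_0(s)\Phi_0(s')^\top=\sum_{l=1}^L\langle a^{l-1}(s),a^{l-1}(s')\rangle\,\Xi^l .$$
By Hoeffding's inequality, the fraction of neurons of layer $l$ that are active at both inputs is $\frac12(1-\vartheta_l/\pi)+O(\epsilon)$. Bernstein's inequality in $B$ then gives $\Xi^L=c^{-1}(1-\vartheta_L/\pi)\mathrm{Id}_c+O(\epsilon)$.

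For $l<L$, let $\Pi$ project onto the span of $a^l(s),a^l(s')$. Put $\tilde W=W^{l+1}(\mathrm{Id}-\Pi)+W'\Pi$, where $W'$ is an independent copy of $W^{l+1}$. At the two inputs, $b^{l+1}$ depends on $W^{l+1}$ only through $W^{l+1}\Pi$. So $\tilde W$ is a Gaussian matrix independent of $b^{l+1}$ and $D^l$ at both inputs. Also, $b^{l+1}(W^{l+1}-\tilde W)$ is $B$ times an independent bounded matrix of rank at most two, so it has norm $O(\lambda)$. Replacing $W^{l+1}$ by $\tilde W$ in $b^l=b^{l+1}W^{l+1}D^l$ thus changes $\Xi^l$ by $O(\epsilon)$. Bernstein's inequality over the columns of $\tilde W$ gives $\Xi^l=(1-\vartheta_l/\pi)\Xi^{l+1}+O(\epsilon)$, as required.

(v) Given the lower layers, the pairs $(z^l_j(s),z^l_j(s'))$ are independent Gaussians with variances near 2 and correlation $\cos\hat\vartheta_l$. Each lies in $[-u,u]^2$ with probability at most $Cu$. If $\rho\ge u\ge m^{-1/3}$, then $\sin\hat\vartheta_l\ge\rho/C$, and the probability is at most $Cu^2/\rho$. Apply Chernoff's bound at dyadic values of $u$, noting that $mu^2\ge m^{1/3}$. ∎

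### A.2 Proof of Lemma 3

Work on the event of Lemma 6. Put $u=(n/m)^{1/3}$. Since $m\ge n^4$,
$$m^{-1/3}\le u\le1/n,\qquad\sqrt{u/n}=\frac1{u\sqrt m}=\gamma,\qquad \max(u,m^{-1/4})\le\gamma .$$
Fix a unit parameter direction $v$ and $\|\theta\|\le R$. The derivatives of the preactivations in direction $v$ satisfy
$$y^0_\theta=0,\qquad y^l_\theta=\Big(W^l+\frac{\theta^l}{\sqrt m}\Big)D_\theta^{l-1}y_\theta^{l-1}+v^la_\theta^{l-1},\qquad\Phi_\theta v=\frac{BD^L_\theta y^L_\theta}{\sqrt m}.$$
In particular, $\|y^l_\theta\|\le C$. For $y\in\mathbb R^m$ define the seminorm
$$Y^l(s;y)=m^{-1/2}\sum_{j\in N^l_u(s)}|y_j| .$$

**Step 1: neurons near a breakpoint.** We claim that
$$\|Y^l(\cdot\,;y^l(\cdot))\|_{\bar\mu}\lesssim\gamma. \tag{11}$$
The linear map $y\mapsto m^{-1/2}\sum_{j\in N^l_u(\cdot)}y_j$, composed with its adjoint, is the integral operator with kernel $|N^l_u(s)\cap N^l_u(s')|/m$. Intervals of length $1/n$ have $\bar\mu$-measure $\tilde O(1/n)$. By (v) and Schur's test, this operator has norm at most
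$$C\sup_s\int\frac{u^2\,d\bar\mu(s')}{u+|s-s'|}\lesssim\frac un+u^2\le2\gamma^2 .$$
Thus, for every constant vector $y$,
$$\|Y^l(\cdot\,;y)\|_{\bar\mu}\lesssim\gamma\|y\|. \tag{12}$$

To handle the dependence of $y^l$ on $s$, subtract the recursions at $s,s'\in\mathbb G$:
$$y^l(s)-y^l(s')=\sum_{l'<l}P^{l,l'}(s)\big(D^{l'}(s)-D^{l'}(s')\big)y^{l'}(s')+O(|s-s'|).$$
Let $u\le w\le1$ and $|s-s'|\le2w$. By (ii), $D^{l'}(s)-D^{l'}(s')$ is supported in $N^{l'}_{C\lambda w}(s)$, which has size $\tilde O(mw)$. By (iii),
$$\|1_S(y^l(s)-y^l(s'))\|\lesssim\sqrt w\qquad\text{whenever }|S|\lesssim mw. \tag{13}$$

Partition $[0,1]$ into dyadic intervals $J$ of lengths $w=1,\frac12,\dots,w_*$, where $u\le w_*<2u$. The left endpoints $s_J$ lie in $\mathbb G$. Put $d_{[0,1]}=y^l(0)$, and otherwise $d_J=y^l(s_J)-y^l(s_{J^+})$, where $J^+$ is the parent of $J$. If $J_*$ is the finest interval containing $s$, then
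$$y^l(s)=\sum_{J\ni s}d_J+\big(y^l(s)-y^l(s_{J_*})\big).$$
By Cauchy–Schwarz, (v) and (13), the last term contributes $\tilde O(u)$ to $Y^l$.

If $J$ has length $w$ and $s\in J\cap\mathbb G$, then $N^l_u(s)\subset S_J:=N^l_{C\lambda w}(s_J)$. By (12) and (13),
$$\int_JY^l(s;d_J)^2\,d\bar\mu(s)\lesssim\gamma^2\|1_{S_J}d_J\|^2\lesssim\gamma^2w .$$
There are $1/w$ intervals of length $w$, so each level contributes $\tilde O(\gamma)$ in norm. There are $O(\lambda)$ levels, which proves (11).

**Step 2: the perturbed network.** Induction on $l$ gives $\|z^l_\theta-z^l\|\le CR$ and $\|a^l_\theta-a^l\|\le CR/\sqrt m$. So the set $X^l(s)$ of coordinates that move by more than $u$ has size at most $CR^2/u^2\lesssim mu$. The matrix $\Delta^l=D^l_\theta-D^l$ is supported in $N^l_u(s)\cup X^l(s)$. Subtracting the recursions at $\theta$ and at $0$ gives
$$y^l_\theta-y^l=\sum_{l'<l}P^{l,l'}\Delta^{l'}y^{l'}_\theta+O\Big(\frac R{\sqrt m}\Big),\qquad(\Phi_\theta-\Phi_0)v=\frac1{\sqrt m}\sum_{l=1}^Lq^l\Delta^ly^l_\theta+O\Big(\frac R{\sqrt m}\Big). \tag{14}$$
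The first identity and (iii) give $\|1_{N^l_u(s)}(y^l_\theta-y^l)\|\lesssim\sqrt u$. In the second identity, bound the entries of $q^l$ by (ii), split the support of $\Delta^l$, and use Cauchy–Schwarz:
$$\|(\Phi_\theta(s)-\Phi_0(s))v\|\lesssim\sum_lY^l(s;y^l(s))+u+\frac1{u\sqrt m}.$$
The event of Lemma 6 does not depend on $v$ or $\theta$. With (11), this proves $\|\Phi_\theta-\Phi_0\|\lesssim\gamma$ uniformly.

**Step 3: the kernel.** Both $1-\vartheta/\pi$ and $\cos\Psi(\vartheta)$ are power series in $\cos\vartheta$ with nonnegative coefficients. Hence the 2-periodic extension of $k(|\rho|)$ is such a series in $\cos\vartheta_0=(1+\cos\pi\rho)/2$. It is not a polynomial, because $k'(0)<0$. The $p$-th power of $(1+\cos\pi\rho)/2$ has positive Fourier coefficients at all frequencies $|j|\le p$, and zero coefficients elsewhere. So every Fourier coefficient of the kernel is positive.

Since $k'(1)=0$, integration by parts gives
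$$\int_0^1k(\rho)\cos(\pi j\rho)\,d\rho=-\frac{k'(0)}{\pi^2j^2}+O(j^{-3}).$$
The coefficients are therefore comparable to $1/(1+j^2)$. The reproducing space on the circle is thus $H^1$, and so is its restriction $\mathcal H$ to $[0,1]$.

By (iv), $\|\Phi_0\Phi_0^*-\iota\iota^*\|\lesssim m^{-1/2}$. Positive semidefinite matrices satisfy $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ (Bhatia, 1997, Theorem X.1.1). The two square roots therefore differ by $\tilde O(m^{-1/4})=\tilde O(\gamma)$.

The domains of $\Phi_0$ and $\iota$ have larger dimension than $L^2(\bar\mu)$. We can thus write $\Phi_0=(\Phi_0\Phi_0^*)^{1/2}V_1$ and $\iota=(\iota\iota^*)^{1/2}V_2$ with $V_1V_1^*=V_2V_2^*=\mathrm{Id}$. Put $U=V_2^*V_1$. Then $\iota U=(\iota\iota^*)^{1/2}V_1$ and $\Phi_0U^*=(\Phi_0\Phi_0^*)^{1/2}V_2$. This gives the last two bounds of (4) at $\theta=0$, and Step 2 extends them to $\|\theta\|\le R$. ∎

### A.3 Proof of Theorem 1

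Condition on an initialization satisfying Lemmas 3 and 6, and work in $L^2(\mu)$. Put $w_t=\theta_t-U^*(f^*-\sigma f_0)$, so that $\|w_0\|\le C\lambda$. Whenever $\|\theta_t\|\le R$, (4) and (5) give
$$r_t=\Phi_0w_t+e_t,\qquad\|e_t\|_\mu\le2\Gamma R .$$
Let $E=\mathrm{Id}-\eta\Phi_0^*\Phi_0$ and $d_j=\eta\Phi_{\theta_j}^*(\hat r_j-r_j)$. Unrolling the update gives
$$w_t=E^tw_0-\sum_{j<t}E^{t-1-j}\big[\eta\Phi_0^*e_j+\eta(\Phi_{\theta_j}-\Phi_0)^*r_j+d_j\big]. \tag{15}$$
Since $\eta\|\Phi_0\|^2\le1$, the spectral theorem gives
$$\|E^i\|\le1,\qquad\|\Phi_0E^i\|^2\le\frac1{\eta(i+1)},\qquad\|\Phi_0E^i\Phi_0^*\|\le\frac1{\eta(i+1)} .$$

Replace $d_j$ by zero from the first time at which a bound of the theorem fails. The $d_j$ are then martingale differences with
$$\|d_j\|\le C\eta\max_i\|r_j(s_i)\|\le CR\sqrt{\eta n/(j+1)} .$$
Note that $\sum_{j<t}[(t-j)(j+1)]^{-1}\le C\lambda/(t+1)$ and $\eta n\le\lambda^{-4}$. By (7) and a union bound, w.h.p. for all $t\le T$,
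$$\Big\|\sum_{j<t}E^{t-1-j}d_j\Big\|\le\frac{CR}{\sqrt\lambda},\qquad\Big\|\sum_{j<t}\Phi_0E^{t-1-j}d_j\Big\|_\mu\le\frac{CR}{\sqrt{\lambda\eta(t+1)}} .$$

Suppose the theorem's bounds hold at all times before $t$. Then (15) gives
$$\|\theta_t\|\le\|w_0\|+\|w_t\|\le C\lambda+C\Gamma R\sqrt\tau+CR/\sqrt\lambda\le R,$$
where the last step uses (1). So $\|e_t\|_\mu\le2\Gamma R$. Applying $\Phi_0$ to (15),
$$\|r_t\|_\mu\le\frac{C\lambda+CR/\sqrt\lambda}{\sqrt{\eta(t+1)}}+\sum_{j<t}\Big(\frac{2\Gamma R}{t-j}+\frac{\Gamma R}{\sqrt{(t-j)(j+1)}}\Big)+2\Gamma R .$$
The right side is at most $C(\lambda^{-1/2}+\lambda\Gamma\sqrt\tau)\,R/\sqrt{\eta(t+1)}$. By (1), the prefactor is below one. This completes the induction. ∎

### A.4 Proof of the generalization theorem

Uniform spacings are independent standard exponentials divided by their sum. The law of large numbers therefore gives, for continuous $\psi$ and integer $p\ge1$,
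$$n^{p-1}\sum_ih_i^p\,\psi(s_i)\to p!\int_0^1\psi. \tag{16}$$

**Lemma 7 (The initial bridge).** *Under (C$_1$), w.h.p. $\|\Lambda f_0\|_2\lesssim n^{-3/2}+m^{-1/4}$. Under (C$_{3/2}$), $n^3\|\Lambda f_0\|_2^2\to32\beta/5$, where $\beta=(L+1)\pi^2/(6\sqrt2)$.*

*Proof.* Condition on the design and the hidden weights. The coordinates of $f_0$ are independent centered Gaussian processes. By the first claim of Lemma 6(iv), which does not involve $B$, their covariance on $\mathbb G$ is $\frac2c\cos\vartheta_{L+1}(|s-s'|)+\tilde O(m^{-1/2})$.

By (10), each of the $L+1$ ReLU layers adds $(\pi\rho/\sqrt2)^3/(3\pi)+O(\rho^4)$ to the even function $\cos\vartheta_0$. Hence
$$\cos\vartheta_{L+1}(|\rho|)=\beta|\rho|^3+\Sigma(\rho),\qquad\Sigma\in C^4[-1,1].$$

Apply $\Lambda$ in both variables. The term $\Sigma(s-s')$ gives $O(h^4)$. The term $|s-s'|^3$ gives zero if $s,s'$ lie in different gaps, where it is a cubic polynomial, and $O(h^3)$ otherwise. At $s=s'=s_i+ph_i$ it gives
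$$2h_i^3\,p(1-p)\big[1-p^2-(1-p)^2\big]=4h_i^3\,p^2(1-p)^2 .$$
Sum over the $c$ coordinates and use $\int_0^1p^2(1-p)^2dp=1/30$. We obtain
$$\mathbb E_B\|\Lambda f_0\|_{\mu'}^2=\frac{4\beta}{15}\sum_ih_i^4+\tilde O(n^{-4}+m^{-1/2}).$$
Gaussian concentration and (3) give the first claim.

The variance of $\|\Lambda f_0\|_{\mu'}^2$ is twice the squared Hilbert–Schmidt norm of the covariance. Pairs in a common gap have measure $\tilde O(1/n)$, so this variance is $\tilde O(n^{-7}+m^{-1})$. Under (C$_{3/2}$) we have $m\ge n^{10}$. Chebyshev's inequality, (3), and (16) with $p=4$ give the second claim. ∎

**Proof of Theorem 4.** Recall that $\|\Lambda G_T\|_2\lesssim n^{-2}$. By (9), (1), Lemma 7 and $\lambda^\kappa\le n$, condition (C$_1$) gives, w.h.p.,
$$\|F_{\theta_T}-If^*\|_2\le\frac2{n\lambda}. \tag{17}$$
This holds conditionally on any regular design, so it applies to targets that depend on the design.

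(a) Let $h(s)$ be the length of the gap containing $s$. For $g\in H^1$,
$$\|\Lambda g\|_2^2\le\int_0^1h(s)^2\|g'(s)\|^2ds,\qquad\mathbb P(h(s)>t)\le2e^{-(n-2)t/2}.$$
By Minkowski's inequality, for $p\ge1$,
$$\big(\mathbb E\|\Lambda g\|_2^{2p}\big)^{1/p}\le Cp^2\|g'\|_2^2/n^2. \tag{18}$$
Markov's inequality with $p=\log(e/\delta)$, together with (17), proves the first claim.

For the second claim, write $f^*=g_1+g_2$ with $g_1\in C^2$ and $\|g_2'\|_2\le\varepsilon$. Then $n\|\Lambda g_1\|_2\to0$ by (2), and $n^2\mathbb E\|\Lambda g_2\|_2^2\le C\varepsilon^2$ by (18). Since $\varepsilon$ is arbitrary, $n\|\Lambda f^*\|_2\to0$. Now apply (17).

(b) Consider one coordinate on one gap, with chord slope $v\in[-1,1]$. Its bridge has derivative in $[-1-v,1-v]$. On a maximal interval of length $\ell$ where the bridge is nonzero, its absolute value lies below a triangle of height $(1-v^2)\ell/2$. Its square therefore integrates to at most $\ell^3/12$ there. Summing gives
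$$\tfrac12\|\Lambda f^*\|_2^2\le\frac c{24}\sum_ih_i^3=\frac{c+o(1)}{4n^2}.$$
With (17), this proves the upper bound.

For the lower bound, let every coordinate of $g$ be the distance to the nearest input. The targets $g$ and $-g$ are admissible and produce the same data. Any prediction has risk at least $\frac12\|g\|_2^2=\frac c{24}\sum_ih_i^3$ for one of them. For a randomized estimator, this holds for one of them with probability at least $1/2$.

(c) By (2), $\|\Lambda f^*\|_2+\|\Lambda G_T\|_2=o(n^{-3/2})$. By (9) and Lemma 7, $n^3\mathcal R\to16\beta/5=\frac{4\sqrt2}{15}\pi^2(L+1)$.

(d) We first show that $G_T\to f^*$ in $\mathcal H$. Let $G^*$ be the projection of $f^*$ onto $\mathcal S$. Kernel sections have dense span and depend continuously on their centres, and $h\to0$. Hence $G^*\to f^*$.

Projection onto $\mathcal S$ preserves values at the inputs. By (5) and Theorem 1,
$$\|G_T-G^*\|_\mu\le\|r_T\|_\mu+\Gamma R=o(n^{-2}).$$
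An element of $\mathcal S$ has the least norm among functions with its values at the inputs. Also, $\min_ih_i\ge n^{-3}$ with probability at least $1-1/n$. Therefore
$$\|G_T-G^*\|_{\mathcal H}\le C\|I(G_T-G^*)\|_{H^1}\le C\sqrt{n/\min_ih_i}\;\|G_T-G^*\|_\mu\to0 .$$

By (6), inside the gaps $(f^*-G_T)''$ now converges uniformly to the continuous function $\psi=(f^*)''-Qf^*$. Uniformly over the gaps,
$$\Lambda(G_T-f^*)(s)=\tfrac12(s-s_i)(s_{i+1}-s)\big(\psi(s_i)+o(1)\big).$$
Its squared norm is $\frac1{120}\sum_ih_i^5(\|\psi(s_i)\|^2+o(1))$. Equation (16) with $p=5$, together with (9), finishes the proof. ∎

**Remark (no endpoints).** If all $n$ inputs are uniform, extend $Ig$ by constants outside $[s_1,s_n]$. For $G\in\mathcal S$ and $s$ outside this interval, $G'(s)=\pm\langle G,k'(|\cdot-s|)\rangle_{\mathcal H}=O(\|G\|_{\mathcal H})$. The variance of $\Lambda f_0$ at grid points there is $\tilde O(n^{-2}+m^{-1/2})$. The two outer gaps thus add $\tilde O(n^{-3/2}+m^{-1/4})$ to the bridges of $G_T$, of $f_0$, and of any Lipschitz target. The first two bounds in (2) still hold. Hence (17), (a) and (b) are unchanged.

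### A.5 Proof of Proposition 5

Let $p^l_\theta=\partial_sz^l_\theta$, so that $\|p^l_\theta\|\le C\sqrt m$. For fixed $s$, w.h.p. the entries of $q^l(s)$, $p^l(s)$ and $f_0'(s)$ are $O(\lambda)$, since each is conditionally Gaussian with bounded variance. Also $|N^l_u(s)|\le Cm^{2/3}$ w.h.p. for $u=m^{-1/3}$. By Fubini's theorem and Markov's inequality, w.h.p. these bounds hold outside a set of measure at most $1/m$.

Fix $s$ outside that set and $\|\theta\|\le R$. As in Step 2 of Appendix A.2, $\Delta^l$ has $\tilde O(m^{2/3})$ nonzero entries. The recursion
$$p^l_\theta-p^l=W^l\big[D_\theta^{l-1}(p_\theta^{l-1}-p^{l-1})+\Delta^{l-1}p^{l-1}\big]+O(R)$$
gives $\|p^l_\theta-p^l\|\lesssim m^{1/3}$. So the $\ell^1$ norm of $\Delta^lp^l_\theta$ is $\tilde O(m^{2/3})$. Telescoping as in (14),
$$f_\theta'=f_0'+m^{-1/2}\sum_lq^l\Delta^lp^l_\theta+O(R).$$
Hence $\|F_\theta'\|\le K:=\lambda^Cm^{1/6}$ almost everywhere outside the exceptional set. On that set, $\|F_\theta'\|\le C\sqrt m$.

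Put $w=1/(16K^2)$. Let the first coordinate of $f^*$ be $2K\min(s,w)$ and the others be zero, so that $\|f^*\|_{H^1}\le1$. For $s\in[0,w/2]$, the first coordinate of $f^*-F_\theta$ increases by at least $Kw/2-C/\sqrt m\ge Kw/4$ between $s$ and $s+w/2$. Therefore
$$\|F_\theta-f^*\|_2^2\ge\frac w2\cdot\frac12\Big(\frac{Kw}4\Big)^2=2^{-18}K^{-4}\ge m^{-2/3}\lambda^{-C}. \qquad ∎$$
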